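# A Short Proof of Superlinear Convergence for Stabilized SQP Globalized by a Smooth Primal-Dual Penalty Function

Claude

*Autonomous unpublished manuscript*

**Abstract** The stabilized sequential quadratic programming method converges fast locally without constraint qualifications. For equality-constrained problems, Izmailov, Solodov and Uskov globalized it by linesearch for a smooth primal-dual penalty function. They proved that, for suitable parameters, any iterative sequence converging to a stationary point paired with a noncritical multiplier eventually takes full stabilized steps and converges superlinearly. The data are assumed twice differentiable, with second derivatives continuous at the stationary point. We give a short, self-contained proof of this theorem under the same hypotheses, using only linear algebra, Taylor's formula and compactness of the unit sphere. In particular, the local convergence theory of the pure method is not invoked. A single passage to the limit shows that the step exists, is unique, and is bounded by a multiple of the residual, and the rest follows from this bound. The argument also removes the third derivatives from a companion theorem on fixed penalty parameters under second-order sufficiency.

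**Keywords** Stabilized sequential quadratic programming · Superlinear convergence · Exact penalty function · Noncritical Lagrange multiplier · Unit stepsize

**Mathematics Subject Classification** 65K05 · 90C30 · 90C55

## 1 Introduction

Wright [1] proposed the stabilized sequential quadratic programming method (sSQP) to retain fast convergence when Lagrange multipliers are not unique. The hypotheses of its local theory were subsequently relaxed by Hager [2], Fischer [3], and Fernández and Solodov [4]. For equality constraints, Izmailov and Solodov [5] showed that it suffices to start near a stationary point and a noncritical multiplier. Izmailov, Solodov and Uskov [6] then combined sSQP with linesearch for the exact penalty function of Di Pillo and Grippo [7]. Their main result, [6, Theorem 5.2], states that for suitable parameters this globalization preserves the superlinear rate under noncriticality alone.

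In this article we give a simpler proof of that result, with its hypotheses unchanged.

We first recall how the existing proof is assembled. It imports the local convergence theorem of [5], which has three ingredients: an error bound, a perturbation analysis of the matrix obtained by eliminating the dual step, and Fischer's framework [3] for nonisolated solutions. To this, [6] adds an analysis of the penalty updates and a chain of estimates showing that the unit stepsize is accepted. Recent work on sSQP still uses these ingredients. Wu, Wang and Hu [8, Proposition 2.1] bound all sufficiently short steps by the residual under a primal error bound, but refer to [5] for solvability under noncriticality. Hang and Sarabi [9] treat composite problems through the framework of [3].

Our proof never separates the primal variables from the dual ones by elimination, and this gives three simplifications.

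- One compactness argument treats the homogeneous and inhomogeneous iteration systems together. It yields existence, uniqueness and the bound on the step, with no matrix perturbation lemma.
- By this bound, the step solves the Newton equation for the gradient of the Lagrangian up to a second-order error. The required expansion of the penalty function then takes three lines.
- The rate follows by summing a geometric series, so no abstract convergence framework is needed.

Several of the tools are borrowed. The error bound (12) is known [5], and we reprove it. Bounding an sSQP step by normalization and contradiction goes back at least to [4], under second-order sufficiency. Testing the linearized constraints against the null space of the transposed Jacobian occurs in the proof of [6, Theorem 5.3], where the step bound is already available and the purpose is different. Our treatment of the penalty updates follows [6, Lemmas 3.1 and 5.1]. The expansion (17) appears as an inequality in [6, Lemma 5.2], and its use in the Armijo test is that of [6, Proposition 5.2]; see also Facchinei [10]. The summation of steps is standard for nonisolated solutions; cf. [3]. What we contribute is the shorter route, chiefly the proofs of Lemmas 5.1 and 5.2.

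Section 2 fixes the setting, and Section 3 states the algorithm. Section 4 proves its global convergence by the standard argument; it is included for completeness and is not used later. Section 5 contains the proof of the main theorem. It also derives [6, Theorem 5.3], on fixed penalty parameters under second-order sufficiency, without third derivatives.

## 2 Problem Setting and Preliminaries

Let $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$ be twice differentiable, and consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0. \tag{1}$$

Write $u=(x,\lambda)$ for primal-dual points and $d=(\xi,\eta)$ for directions. The Lagrangian is $L(u):=f(x)+\langle\lambda,h(x)\rangle$. Its full gradient and the associated residual are

$$\Phi(u):=L'(u)=(g(u),h(x)),\qquad r(u):=\|\Phi(u)\|,$$

where $g:=\partial L/\partial x$. A point $\bar x$ is stationary for (1), with multiplier $\bar\lambda$, when $\Phi(\bar x,\bar\lambda)=0$. The set of all multipliers associated with $\bar x$ is denoted by $\mathcal M(\bar x)$.

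The matrix $\Phi'(u)=L''(u)$ is symmetric, and

$$\Phi'(u)d=\Big(\frac{\partial^2L}{\partial x^2}(u)\xi+(h'(x))^{\rm T}\eta,\ h'(x)\xi\Big).$$

Put $E(\xi,\eta):=(0,\eta)$. An sSQP direction at $u$, with stabilization parameter $\sigma>0$, is a solution of

$$(\Phi'(u)-\sigma E)\,d=-\Phi(u). \tag{2}$$

For $c=(c_1,c_2)$, let $D_c:=\operatorname{diag}(c_2I_n,c_1I_l)$. The penalty function of [7] is

$$\varphi_c:=L+p_c,\qquad p_c(u):=\frac12\langle D_c\Phi(u),\Phi(u)\rangle=\frac{c_1}2\|h(x)\|^2+\frac{c_2}2\|g(u)\|^2,$$

and its derivative is given by

$$\langle\varphi_c'(u),d\rangle=\langle\Phi(u),d\rangle+\langle D_c\Phi(u),\Phi'(u)d\rangle. \tag{3}$$

Let $\bar u=(\bar x,\bar\lambda)$ satisfy $\Phi(\bar u)=0$. The multiplier $\bar\lambda$ is *noncritical* if no $\xi\in\ker h'(\bar x)\setminus\{0\}$ satisfies $\frac{\partial^2L}{\partial x^2}(\bar u)\xi\in\operatorname{im}(h'(\bar x))^{\rm T}$. Equivalently,

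$$\ker\Phi'(\bar u)=\{0\}\times\ker(h'(\bar x))^{\rm T}. \tag{4}$$

Noncriticality is implied by the second-order sufficient condition (SOSC)

$$\Big\langle\frac{\partial^2L}{\partial x^2}(\bar u)\xi,\xi\Big\rangle>0\quad\text{for all }\xi\in\ker h'(\bar x)\setminus\{0\}. \tag{5}$$

All norms are Euclidean. Superlinear convergence of $\{u^k\}$ to $\bar u$ means that $\|u^{k+1}-\bar u\|=o(\|u^k-\bar u\|)$. We abbreviate $r_k:=r(u^k)$.

## 3 The Globalized Algorithm

Given $\rho>0$ and $q>1$, the algorithm uses an sSQP direction $d^k$ at $u^k$ only if

$$\langle\varphi_c'(u^k),d^k\rangle\le-\rho\|d^k\|^q. \tag{6}$$

Define

$$a_k:=\langle\Phi(u^k),d^k\rangle+\rho\|d^k\|^q,\qquad b_k:=\langle h(x^k),h'(x^k)\xi^k\rangle.$$

By (3) and the first block of (2), inequality (6) is equivalent to

$$a_k+c_1b_k-c_2\|g(u^k)\|^2\le0. \tag{7}$$

The following is [6, Algorithm 3.1] in this notation.

**Algorithm 3.1** Fix positive numbers $\bar\sigma,C_1,C_2,\delta,\rho$, a power $q>1$, and $\varepsilon,\theta\in(0,1)$. Fix continuous functions $\psi_1,\psi_2,\psi_3:\mathbb R_+\to\mathbb R_+$ that are positive on $(0,\infty)$. Take initial values $c_1,c_2>0$ and a point $u^0$, and let $k:=0$.

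1. Stop if $r_k=0$.
2. Let $\sigma_k:=\min\{\bar\sigma,r_k\}$, and find a solution $d^k=(\xi^k,\eta^k)$ of (2) with $u=u^k$ and $\sigma=\sigma_k$. If there is none, go to step 4.
3. Execute the first applicable case.
   - (i) If (6) holds, go to step 5.
   - (ii) If $\|h(x^k)\|\ge\psi_1(\sigma_k)$ and $b_k\le-\psi_2(\|h(x^k)\|)$, let $\bar c_1:=-a_k/b_k$ and $c_1:=\min\{\bar c_1+\delta,C_1\}$. Go to step 5 if $\bar c_1+\delta\le C_1$, and to step 4 if not.
   - (iii) If $\|g(u^k)\|\ge\psi_3(\sigma_k)$, let $\bar c_2:=(a_k+c_1b_k)/\|g(u^k)\|^2$ and $c_2:=\min\{\bar c_2+\delta,C_2\}$. Go to step 5 if $\bar c_2+\delta\le C_2$, and to step 4 if not.
   - (iv) Go to step 4.
4. Take $d^k:=-Q_k\varphi_c'(u^k)$ with some symmetric positive definite matrix $Q_k$.
5. Let $\alpha_k$ be the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ such that
$$\varphi_c(u^k+\alpha d^k)\le\varphi_c(u^k)+\varepsilon\alpha\langle\varphi_c'(u^k),d^k\rangle. \tag{8}$$
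6. Let $u^{k+1}:=u^k+\alpha_kd^k$ and $k:=k+1$, and return to step 1.

In case (ii) we have $b_k<0$, so (7) holds whenever $c_1\ge\bar c_1$. In case (iii), (7) holds whenever $c_2\ge\bar c_2$. This has two consequences.

First, whenever step 3 leads directly to step 5, inequality (6) holds for the updated parameters.

Second, $c_i$ is updated only if $c_i<\bar c_i$. An update therefore either raises $c_i$ by more than $\delta$ without exceeding $C_i$, or sets it to $C_i$, where it then stays. So $c_i$ changes finitely many times and never exceeds the larger of $C_i$ and its initial value.

## 4 Global Convergence

The next statement is [6, Theorem 4.1]. Its proof is the usual one for gradient-related directions [11].

**Theorem 4.1** *Let $f$ and $h$ be twice continuously differentiable, and let the matrices $Q_k$ be bounded and uniformly positive definite. Then every accumulation point $\bar u$ of a sequence generated by Algorithm 3.1 satisfies $\varphi_c'(\bar u)=0$, where $c$ is the final value of the penalty parameters.*

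*Proof* Once $c$ has stopped changing, $\varphi_c(u^k)$ is nonincreasing and thus converges to $\varphi_c(\bar u)$. By (8),

$$\alpha_k\langle\varphi_c'(u^k),d^k\rangle\to0. \tag{9}$$

Suppose that $\varphi_c'(\bar u)\ne0$, so that $\Phi(\bar u)\neq0$ by (3). Consider only large indices $k$ in a subsequence converging to $\bar u$.

For these indices, $d^k$ is bounded and $\langle\varphi_c'(u^k),d^k\rangle\le-\gamma$ for some $\gamma>0$. For directions from step 4, this follows from the assumption on $Q_k$. For sSQP directions, it follows from (6) and the inequalities

$$\rho\|d^k\|^{q-1}\le\|\varphi_c'(u^k)\|,\qquad r_k\le(\|\Phi'(u^k)\|+\bar\sigma)\|d^k\|,$$

which come from (6) and (2), respectively.

By the mean-value theorem and the continuity of $\varphi_c'$, there is then an integer $j\ge 0$, independent of $k$, such that

$$\varphi_c(u^k+\theta^jd^k)-\varphi_c(u^k)\le\theta^j\big(\langle\varphi_c'(u^k),d^k\rangle+(1-\varepsilon)\gamma\big)\le\varepsilon\theta^j\langle\varphi_c'(u^k),d^k\rangle.$$

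Hence $\alpha_k\ge\theta^j$ along the subsequence, contradicting (9). □

## 5 Convergence Rate Analysis

Section 5.1 bounds the sSQP step, Section 5.2 expands the penalty function along it, and Section 5.3 deduces the rate. Throughout we make the following assumption.

**(A)** *The functions $f$ and $h$ are twice differentiable near $\bar x$, and their second derivatives are continuous at $\bar x$. The point $\bar u=(\bar x,\bar\lambda)$ satisfies $\Phi(\bar u)=0$, and $\bar\lambda$ is noncritical.*

Put $K:=\Phi'(\bar u)$. Since $g$ is affine in $\lambda$, (4) gives

$$\bar U:=\{\bar x\}\times\mathcal M(\bar x)=\bar u+\ker K. \tag{10}$$

Since $\Phi'$ is continuous at $\bar u$, the mean-value theorem gives

$$\Phi(v)-\Phi(u)=K(v-u)+o(\|v-u\|)\quad\text{as }u,v\to\bar u. \tag{11}$$

### 5.1 The Pure Stabilized SQP Step

**Lemma 5.1** *Under* (A)*, as $u\to\bar u$,*

$$\|x-\bar x\|\le\operatorname{dist}(u,\bar U)=O(r(u)). \tag{12}$$

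*Moreover, there is $\ell>0$ such that, for every $u$ near $\bar u$ with $r(u)>0$, the system* (2) *with $\sigma=r(u)$ has a unique solution $d(u)$, and*

$$\|d(u)\|\le\ell\,r(u). \tag{13}$$

*Proof* Let $\hat u$ be the orthogonal projection of $u$ onto $\bar U$. Then $\Phi(\hat u)=0$ and $\hat u\to\bar u$ as $u\to\bar u$, so (11) gives $\Phi(u)=K(u-\hat u)+o(\|u-\hat u\|)$. By (10), $u-\hat u$ lies in $(\ker K)^\perp$, where $K$ is injective. This proves (12).

We claim that there is $\ell>0$ such that, for $u$ near $\bar u$ with $r(u)>0$ and for $t\in\{0,1\}$,

$$(\Phi'(u)-r(u)E)\,d=-t\,\Phi(u)\quad\Longrightarrow\quad\|d\|\le\ell\,t\,r(u).$$

The case $t=0$ says that the matrix is nonsingular, and the case $t=1$ is (13).

Suppose the claim fails. Dividing the violating equations by $\|d\|$, we obtain points $u^j\to\bar u$ with $r_j>0$, unit vectors $(\xi^j,\eta^j)$, and numbers $\tau_j\ge0$ such that

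$$(\Phi'(u^j)-r_jE)(\xi^j,\eta^j)=-\tau_j\Phi(u^j),\qquad\tau_jr_j\to0. \tag{14}$$

We may assume that $(\xi^j,\eta^j)\to(\xi,\eta)$. Passing to the limit in (14) gives $K(\xi,\eta)=0$. By (4), $\xi=0$ and $(h'(\bar x))^{\rm T}\eta=0$. In particular, $\|\eta\|=1$.

The scalar function $s(x):=\langle\eta,h(x)\rangle$ thus vanishes at $\bar x$ together with its gradient. By (12), $s(x^j)=O(r_j^2)$ and $s'(x^j)=O(r_j)$. Taking the inner product of the second block of (14) with $\eta$, we get

$$r_j\langle\eta,\eta^j\rangle=\tau_js(x^j)+\langle s'(x^j),\xi^j\rangle=O(\tau_jr_j^2)+O(r_j\|\xi^j\|)=o(r_j).$$

This contradicts $\langle\eta,\eta^j\rangle\to1$. □

From now on, $d=d(u)$ and $r=r(u)>0$, and asymptotic estimates refer to $u\to\bar u$. We have

$$r=O(\|d\|),\qquad\Phi'(u)d=-\Phi(u)+O(r^2),\qquad r(u+d)=o(r). \tag{15}$$

The first estimate follows from (2), and the second from (2) and (13). The third follows from the second, since $\Phi(u+d)=\Phi(u)+\Phi'(u)d+o(\|d\|)$ by (11) and the continuity of $\Phi'$ at $\bar u$.

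### 5.2 The Penalty Function along a Unit Step

**Lemma 5.2** *Under* (A)*, uniformly for $c$ in bounded sets,*

$$\langle\varphi_c'(u),d\rangle=\langle\Phi(u),d\rangle-2p_c(u)+O(r^3), \tag{16}$$

$$\varphi_c(u+d)-\varphi_c(u)=\frac12\langle\varphi_c'(u),d\rangle+o(r^2). \tag{17}$$

*Proof* Substituting the second estimate of (15) into (3) gives (16). By Taylor's formula, (13) and (15),

$$L(u+d)-L(u)=\langle\Phi(u),d\rangle+\frac12\langle\Phi'(u)d,d\rangle+o(r^2)=\frac12\langle\Phi(u),d\rangle+o(r^2).$$

Also $p_c(u+d)=o(r^2)$, by the last estimate of (15). Hence

$$\varphi_c(u+d)-\varphi_c(u)=\frac12\langle\Phi(u),d\rangle-p_c(u)+o(r^2),$$

and comparison with (16) gives (17). □

### 5.3 Rate of Convergence of the Globalized Algorithm

We now prove [6, Theorem 5.2]. Its requirement that $C_1$ and $C_2$ be large enough is made explicit in terms of the constant $\ell$ of Lemma 5.1, which depends only on $f$, $h$ and $\bar u$.

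**Theorem 5.1** *Assume* (A)*. In Algorithm 3.1, take $q=2$, $0<\varepsilon<1/2$, and*

$$\psi_1(t)=\rho_1t,\qquad\psi_2(t)=\rho_2t^2,\qquad\psi_3(t)=\rho_3t,$$

*where $\rho_1,\rho_3>0$, $\rho_1^2+\rho_3^2<1$ and $0<\rho_2<1$. With $M:=\ell+\rho\ell^2$, let*

$$C_1\ge\delta+\frac M{\rho_1^2\rho_2},\qquad C_2\ge\delta+\frac{M+1}{\rho_3^2}. \tag{18}$$

*If the algorithm generates an infinite sequence $\{u^k\}$ converging to $\bar u$, then $d^k=d(u^k)$ and $\alpha_k=1$ for all large $k$, and the convergence is superlinear.*

*Proof* Let $k$ be large. Then $\sigma_k=r_k>0$, and step 2 produces $d^k=d(u^k)$. Write $h_k:=h(x^k)$. By (13) and the second block of (2),

$$a_k\le Mr_k^2,\qquad b_k=\langle h_k,-h_k+r_k\eta^k\rangle\le-\|h_k\|^2+\ell r_k^3.$$

*The direction is accepted.* Suppose that case (i) of step 3 does not apply.

If $\|h_k\|\ge\rho_1r_k$, then $\ell r_k^3\le(1-\rho_2)\|h_k\|^2$, because $r_k$ is small. Thus

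$$b_k\le-\rho_2\|h_k\|^2\le-\rho_1^2\rho_2r_k^2,$$

and case (ii) applies with $\bar c_1\le M/(\rho_1^2\rho_2)$.

If $\|h_k\|<\rho_1r_k$, then $\|g(u^k)\|^2=r_k^2-\|h_k\|^2>\rho_3^2r_k^2$, and case (iii) applies. Since $c_1$ is bounded, $c_1b_k\le c_1\ell r_k^3\le r_k^2$, so $\bar c_2\le(M+1)/\rho_3^2$.

By (18), step 3 therefore always leads directly to step 5, and (6) holds.

*The unit stepsize is accepted.* By (17), (6) and the first estimate of (15),

$$\varphi_c(u^k+d^k)-\varphi_c(u^k)-\varepsilon\langle\varphi_c'(u^k),d^k\rangle\le-\Big(\frac12-\varepsilon\Big)\rho\|d^k\|^2+o(\|d^k\|^2)<0.$$

Hence $\alpha_k=1$.

*The rate is superlinear.* The last estimate of (15) now reads $r_{k+1}=o(r_k)$. In particular, $r_{j+1}\le r_j/2$ for all large $j$. By (13),

$$\|u^{k+1}-\bar u\|\le\sum_{j>k}\|d^j\|\le2\ell r_{k+1}=o(r_k)=o(\|u^k-\bar u\|),$$

where the last step uses $r_k=\|\Phi(u^k)-\Phi(\bar u)\|=O(\|u^k-\bar u\|)$. □

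**Remark 5.1** In Theorem 5.1 it suffices that $\bar u$ be an accumulation point of $\{u^k\}$. The first two parts of the proof use only the closeness of $u^k$ to $\bar u$ and the bound on $c$. So there is $R>0$ such that $\|u^k-\bar u\|\le R$ implies $u^{k+1}=u^k+d(u^k)$ and $r_{k+1}\le r_k/2$. Put $V_k:=\|u^k-\bar u\|+2\ell r_k$. By (13), $V_k\le R$ implies $V_{k+1}\le V_k$. Since $\liminf V_k=0$, it follows that $u^k\to\bar u$.

We finish with fixed penalty parameters. The next result is [6, Theorem 5.3], where three derivatives of $f$ and $h$ are assumed. As in [6], we use the Finsler–Debreu lemma [11, Lemma 1.25]. It states that if $F$ and $G$ are quadratic forms on a finite-dimensional space, $G\ge0$, and $F(v)>0$ whenever $v\ne0$ and $G(v)=0$, then $F+tG$ is positive definite for all large $t$.

**Theorem 5.2** *Assume* (A) *and SOSC* (5)*, and let $0<\varepsilon<1/2$ and $0<\theta<1$. For every $\hat c_2>0$ there is $\hat c_1\ge0$ such that the following holds for any fixed $c_1\ge\hat c_1$ and $c_2\ge\hat c_2$.*

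*Let a sequence of points $u^k\notin\bar U$ converge to $\bar u$. Suppose that $u^{k+1}=u^k+\alpha_kd^k$ for all large $k$, where $d^k$ solves* (2) *with $u=u^k$ and $\sigma=r_k$, and $\alpha_k$ is chosen as in step 5 of Algorithm 3.1. Then $\alpha_k=1$ for all large $k$, and the convergence is superlinear.*

*Proof* For $v=(\xi,\eta)$, define

$$F_c(v):=\langle Kv,v\rangle+\langle D_cKv,Kv\rangle=F_{(0,c_2)}(v)+c_1\|h'(\bar x)\xi\|^2.$$

Let $v\in(\ker K)^\perp\setminus\{0\}$ and $h'(\bar x)\xi=0$. Then $\langle Kv,v\rangle\ge0$ by (5), so $F_{(0,\hat c_2)}(v)\ge\hat c_2\|Kv\|^2>0$. The Finsler–Debreu lemma provides $\hat c_1\ge 0$ such that $F_{(\hat c_1,\hat c_2)}$ is positive definite on $(\ker K)^\perp$.

The form $F_c$ is nondecreasing in $c_1$ and $c_2$. Since $K$ is symmetric, adding an element of $\ker K$ to $v$ changes neither $F_c(v)$ nor $Kv$. Hence there is $\gamma>0$ such that $F_c(v)\ge\gamma\|Kv\|^2$ for all $v$ and all $c$ in the stated range.

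For large $k$, (12) gives $r_k>0$, so $d^k=d(u^k)$. By (13) and (15), $Kd^k=-\Phi(u^k)+o(r_k)$. Then (16) yields

$$\langle\varphi_c'(u^k),d^k\rangle=-F_c(d^k)+o(r_k^2)\le-\gamma r_k^2+o(r_k^2).$$

In view of (13), inequality (6) holds for large $k$ with $q=2$ and $\rho=\gamma/(2\ell^2)$. The last two parts of the proof of Theorem 5.1 now apply without change. □

## 6 Conclusions

We have reproved the superlinear convergence theorem of [6] under its original hypotheses, without using the local theory of sSQP. Noncriticality enters only through Lemma 5.1, which bounds the step by a multiple of the residual. Acceptance of the direction, acceptance of the unit stepsize, and the rate are elementary consequences of that bound. The same estimates show that the theorem on fixed penalty parameters under SOSC needs no third derivatives.
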